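# Composition of Maximal α-Leakage at the Shannon Rate via Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are released repeatedly with independent noise, the maximal α-leakages of the releases can add up in full. We show that correlating the noise avoids this. Consider any sequence of finite channels with uniformly bounded information densities, revealed one at a time and not chosen in response to earlier outputs. We give an online scheme under which each release has exactly its prescribed channel and, for all $n$ and α, the first $n$ releases leak at most the sum of their *Shannon capacities* plus $O(n^{1/3})$. For channels without zero entries, the same bound holds for pure local differential privacy. For $\alpha>1$ and a nonsingular channel applied to a stream of records, no bound valid for all $n$ improves the rate or the order $n^{1/3}$. For symmetric channels we find the optimal coefficient of $n^{1/3}$, in the limsup sense. It is $a(3V/2)^{1/3}$, where $V$ is the channel dispersion and $-a$ is the largest zero of the Airy function.

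## I. Introduction

Every public release becomes side information against the next one. Liao, Sankar, Kosut and Calmon [1] introduced conditional maximal α-leakage to measure the effect of such knowledge. They conjectured a chain rule for it and suggested that later releases should exploit what the adversary already knows. We ask how much this can save when no individual release may lose any accuracy.

The known composition theorems add the leakages of the individual releases. This is so for maximal α-leakage [2], maximal leakage [3], [4], and maximal $(\alpha,\beta)$-leakage, which includes pure local differential privacy (LDP) [5]. These bounds are tight for independent noise on separate records. Advanced composition [6], [7] does better, but needs a failure probability $\delta>0$. For $n$ independent uses of binary $\epsilon$-randomized response, its optimal leading term is $n\epsilon\tanh(\epsilon/2)\approx n\epsilon^2/2$.

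Correlated noise is known to help when one query is released at several accuracies [8] and when the data are correlated over time [9]. The work closest to ours concerns randomized response. The hypercube sampler of Duchi, Jordan and Wainwright [10] and the approximate simulation of Bun, Nelson and Stemmer [11] achieve square-root composition under pure LDP. Ohrimenko, Wirth and Wu [12] achieve it online. These results treat particular mechanisms, with the number of informative releases bounded in advance.

We treat arbitrary finite channels with bounded information densities, arriving in a nonadaptive sequence of unknown length. We keep the law of each release exact and bring the total leakage down to the sum of the Shannon capacities plus $O(n^{1/3})$. In particular, for fixed $\epsilon$, any $n$ mechanisms that are each $\epsilon$-LDP can be run so that together they are $(n\epsilon^2/8+O(n^{1/3}))$-LDP with $\delta=0$. For every $\alpha>1$ we prove a converse of the same order for nonsingular channels, and with the same constant for symmetric channels.

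The construction uses systematic sampling [13] and the idea, from online discrepancy theory, of a walk with a prescribed stationary law [14]. Our walk approximates the Ferrari–Spohn diffusion [15]. Similar cube-root barriers arise for branching random walks [16]. The converse uses the variance of the information density given the output, which appears in channel coding as the reverse dispersion [17].

## II. Preliminaries

Alphabets are finite and logarithms are natural. We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. Output symbols that never occur are deleted. Priors have full support unless stated otherwise.

**Definition 1.** Let $W$ be the channel from $X$ to $Y$. For $1<\alpha<\infty$, the maximal α-leakage is [2]
$$\mathcal L_\alpha^{\max}(X\to Y)=\max_{P\ll P_X}\frac{\alpha}{\alpha-1}\log\sum_y\Big(\sum_xP(x)W(y|x)^\alpha\Big)^{1/\alpha}.\tag{1}$$
It equals $I(X;Y)$ for $\alpha=1$, and $\log\sum_y\max_{x:P_X(x)>0}W(y|x)$ for $\alpha=\infty$. The pure LDP parameter is
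$$\mathcal E(X\to Y)=\max_{x,x',y}\log\frac{W(y|x)}{W(y|x')},$$
and $W$ is $\epsilon$-LDP if $\mathcal E\le\epsilon$.

The leakage is nondecreasing in α [2] and is at most $\mathcal E$. For $\alpha>1$, the conditional leakage $\mathcal L^{\max}_\alpha(X\to Y|Z)$ is the largest leakage of the laws $P_{XY|Z=z}$ [1, Thm. 2]. If $Z-X-Y$ is a Markov chain, it is at most the unconditional leakage [1, Thm. 3].

Let $C(W)$ be the Shannon capacity of $W$ and $Q$ its capacity-achieving output law. Then $Q$ is a mixture of the rows of $W$, and $D(W(\cdot|x)\|Q)\le C(W)$ for every $x$ [18].

**Definition 2.** The dispersion of $W$ is
$$V(W)=\max_x\operatorname{Var}_{Y\sim W(\cdot|x)}\log\frac{W(Y|x)}{Q(Y)}.$$
The channel is

- *$B$-bounded* if $|\log(W(y|x)/Q(y))|\le B$ whenever $W(y|x)>0$;
- *symmetric* if its rows are permutations of one another, and so are its columns;
- *nonsingular* if, for some capacity-achieving input law $P^*$ and some $y_0$, the entries $W(y_0|x)$ take two different positive values on the support of $P^*$.

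Every finite channel is $B$-bounded for some $B$. Every channel with positive capacity and no zero entry is nonsingular. An $\epsilon$-LDP channel is $\epsilon$-bounded and satisfies
$$V(W)\le\epsilon^2,\qquad C(W)\le\epsilon^2/8.\tag{2}$$
To see the second bound, fix a prior $P_0$ and an output $y$. The function $g=\log W(y|\cdot)$ has range at most $\epsilon$. With $P_u\propto P_0e^{ug}$, the posterior is $P_1$, and $D(P_1\|P_0)=\int_0^1u\operatorname{Var}_{P_u}(g)\,du\le\epsilon^2/8$.

The Airy function satisfies $\mathrm{Ai}''(z)=z\,\mathrm{Ai}(z)$. We denote its largest zero by $-a$, so that $a=2.3381\ldots$. It is positive on $(-a,\infty)$, and it and its derivatives decay faster than exponentially at $+\infty$ [19].

## III. Successive Releases with Correlated Noise

A data holder with secret $X$ receives requests $W_1,W_2,\dots$, each a channel on $X$. The sequence is arbitrary, but does not depend on the outputs.

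**Definition 3.** An *online scheme* produces $Y_1,Y_2,\dots$ with
$$\Pr[Y_t=y\mid X=x]=W_t(y|x)\quad\text{for all }t,x,y.\tag{3}$$
It generates $Y_t$ from private randomness that persists between steps, the channels $W_1,\dots,W_t$, and their rows at the secret $x$. In the *stream setting*, $X=(X_1,X_2,\dots)$ and $W_t(y|x)=W(y|x_t)$ for a fixed $W$. There $Y^n$ depends on $X$ only through $X^n$.

By (3), a recipient of a single release cannot tell which scheme is in use. If many individuals run the scheme independently, every statistic of their time-$t$ reports has the same law as under independent noise. The joint law across time does change. The adversary sees all the releases.

It is natural to try analyzing such schemes with the chain rule conjectured in [1]. That rule has an elementary proof, but it certifies no saving in the stream setting.

**Proposition 1.** For $\alpha\in(1,\infty]$,
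$$\mathcal L^{\max}_\alpha(X\to(Y,Z))\le\mathcal L^{\max}_\alpha(X\to Y)+\mathcal L^{\max}_\alpha(X\to Z|Y).$$
For every online scheme in the stream setting, $\mathcal L^{\max}_\alpha(X^t\to Y_t|Y^{t-1})$ is at least the maximal α-leakage of $W$.

*Proof.* For a prior $P$, put $A_y=\sum_xP(x)P(y|x)^\alpha$ and $P_y(x)=P(x)P(y|x)^\alpha/A_y$. The sum in (1) for the pair $(Y,Z)$ equals
$$\sum_yA_y^{1/\alpha}\sum_z\Big(\sum_xP_y(x)P(z|x,y)^\alpha\Big)^{1/\alpha}.$$
Since $P_y\ll P_{X|Y=y}$, the first claim follows. For the second, fix $x^{t-1}$. By (3), $W$ is a mixture over $y^{t-1}$ of the channels $x_t\mapsto P(\cdot|x^t,y^{t-1})$, and the sum in (1) is convex in the channel. For $\alpha=\infty$, replace the weighted norms by maxima. ∎

## IV. Main Results

Our first theorem shows that leakage of every order can be made to accumulate at the Shannon rate.

**Theorem 1.** Let $B,\gamma>0$. There are an online scheme and a constant $K=K(B,\gamma)$ such that, for every sequence of $B$-bounded channels, every $n\ge1$ and every $\alpha\in[1,\infty]$,
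$$\mathcal L^{\max}_\alpha(X\to Y^n)\le\sum_{t=1}^nC(W_t)+(a+\gamma)\Big(\frac32\sum_{t=1}^nV(W_t)\Big)^{1/3}+Kn^{0.3}\log(2n).\tag{4}$$
If no $W_t$ has a zero entry, the same bound holds for $\mathcal E(X\to Y^n)$.

The proof is in Appendix A. The constant does not depend on the alphabets. By [1, Thm. 3], (4) also bounds the leakage given any side information $Z$ with $Z-X-Y^n$. For $\epsilon$-LDP channels, (2) gives
$$\mathcal E(X\to Y^n)\le n\epsilon^2/8+2.7\,(n\epsilon^2)^{1/3}+O_\epsilon\big(n^{0.3}\log(2n)\big).$$

The idea is as follows. Under independent noise the cumulative information density is a random walk, and for $\alpha>1$ the leakage is governed by its rare upward excursions. The scheme keeps the walk within a distance of about $\omega$ of its mean, without biasing any step. The dependence needed to do so itself leaks about $n/\omega^2$ nats. The two costs balance at $\omega\asymp n^{1/3}$.

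Theorem 1 is useful for long sequences. For a small total budget, a simpler scheme gives advanced composition with $\delta=0$ and explicit constants.

**Theorem 2.** Let $v>0$ be given in advance. There is an online scheme such that, whenever each $W_t$ is $\epsilon_t$-LDP with $\epsilon_t\le1/4$ and $\sum_t\epsilon_t^2\le v$,
$$\mathcal E(X\to Y^n)\le16\sqrt v+6v\quad\text{for all }n.$$

*Proof.* Fix $x$. Let $Q_t$ be the capacity-achieving output law of $W_t$, and let $f_t=W_t(\cdot|x)/Q_t-1\in[-\epsilon_t,1.14\epsilon_t]$. Let $\ell_t$ be the log-likelihood ratio of the first $t$ outputs against $\prod_{r\le t}Q_r$.

Call step $t$ *active* if $\ell_r\in J=[-5\sqrt v,\,6v+5\sqrt v]$ for all $r<t$. Let $p_t$ be the probability of this event. Draw $Y_t$ from $Q_t(1+f_t/p_t)$ at an active step, and from $Q_t$ otherwise. The marginal of $Y_t$ is then $Q_t(1+f_t)=W_t(\cdot|x)$.

We show by induction that $p_t\ge1/2$, so that these are probability laws. Suppose this holds up to time $t$. For $r\le t$, the increment of $\ell$ at step $r$ has absolute value at most $3\epsilon_r$. Its conditional mean is a relative entropy, and lies between $0$ and $\mathbb E_{Q_r}(f_r/p_r)^2\le6\epsilon_r^2$. Kolmogorov's inequality for the martingale part gives $1-p_{t+1}\le9v/(25v)<1/2$.

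Once $\ell$ leaves $J$ it stays constant. Hence $\ell_n$ is within $3\sqrt v$ of $J$ for every $x$ and $y^n$, which proves the bound. ∎

Next we show that Theorem 1 is tight. The converse also covers schemes that see future records.

**Theorem 3.** Let $\alpha\in(1,\infty]$, and write $C=C(W)$ and $V=V(W)$. Let $X_1,X_2,\dots$ be i.i.d. with a capacity-achieving law $P^*$. Let $Y_1,Y_2,\dots$ be any random variables with $P_{Y_t|X_t}=W$ for each $t$. Put $L(n)=\mathcal L_\alpha^{\max}(X^n\to Y^n)$. Then $L(n)\ge nC$, and the following hold.

(a) If $W$ is nonsingular and $P^*$ is as in Definition 2, there is $c>0$, depending only on $W$, $P^*$ and α, such that for all $n$,
$$\max_{t\le n}\,\big(L(t)-tC\big)\ge cn^{1/3}-1.$$

(b) If $W$ is symmetric and $P^*$ is uniform, then
$$\limsup_{n\to\infty}\frac{L(n)-nC}{n^{1/3}}\ge a\Big(\frac{3V}2\Big)^{1/3}.$$

The proof is in Appendix B. Letting $\gamma\to0$ in Theorem 1, we obtain the optimal composition law to second order.

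**Corollary 1.** For a symmetric channel in the stream setting and every $\alpha\in(1,\infty]$,
$$\inf_{\text{online schemes}}\ \limsup_{n\to\infty}\frac{\mathcal L^{\max}_\alpha(X^n\to Y^n)-nC}{n^{1/3}}=a\Big(\frac{3V}{2}\Big)^{1/3}.$$
If the channel has no zero entry, the same holds with $\mathcal E$ in place of $\mathcal L_\alpha^{\max}$.

Neither term depends on the adversary's loss parameter $\alpha>1$. The corollary covers randomized response on any alphabet and additive noise on any finite group.

**Example 1.** Let $W$ flip a bit with probability $1/4$. Then $C\approx0.131$ and $V=\frac3{16}\log^23$. For a stream of $n$ bits, the leading terms, with rounded coefficients, are as follows.

| Measure | Independent noise | Theorem 1 (small $\gamma$) |
|---|---|---|
| Maximal 2-leakage | $0.223n$ | $0.131n+1.63n^{1/3}$ |
| Maximal leakage | $0.405n$ | $0.131n+1.63n^{1/3}$ |
| LDP with fixed $\delta\in(0,1)$ | $0.549n$ | $0.131n+1.63n^{1/3}$ |
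| Pure LDP | $1.099n$ | $0.131n+1.63n^{1/3}$ |

The next example shows why Theorem 3(a) needs both the maximum over $t$ and a condition on the channel.

**Example 2.** For the same channel, fix a horizon $n$ divisible by $4$ and flip a uniformly random set of $n/4$ bits. At that one time the maximal leakage is $\log\big(2^n/\binom n{n/4}\big)\le nC+\log(n+1)$. So the cube root is the price of a guarantee at all times. For the binary erasure channel with erasure probability $1/2$, which is singular, erase all even or all odd positions according to a fair coin. The maximal leakage is then at most $nC+\log2$ for every $n$.

## V. Concluding Remarks

For nonadaptive sequences of bounded channels, letting each release depend on the earlier ones removes the first-order gap between worst-case and average-case leakage, with no change to any single release. This makes the suggestion of [1] precise, and for symmetric channels it settles the second order as well. The exact coefficient for general channels remains open. We have also not addressed running time: the last step of our scheme computes the exact marginal of an intermediate process.

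## Appendix A: Proof of Theorem 1

The theorem follows from a statement about two sequences of distributions. Write $Q^n=\prod_{t\le n}Q_t$.

**Lemma 1.** Let $\epsilon,\gamma>0$. Let $P_t,Q_t$ be strictly positive laws on finite sets with $|\log(P_t/Q_t)|\le\epsilon$. Put $D_t=D(P_t\|Q_t)$ and $v_t=\operatorname{Var}_{P_t}\log(P_t/Q_t)$. One can generate $Y_t\sim P_t$, using only $(P_r,Q_r)_{r\le t}$ and private randomness at time $t$, so that for all $n$ and $y^n$,
$$-K\log(2n)\le\log\frac{\Pr[Y^n=y^n]}{Q^n(y^n)}\le\sum_{t\le n}D_t+(a+2\gamma)\Big(\frac32\sum_{t\le n}v_t\Big)^{1/3}+Kn^{0.3}\log(2n).$$

Throughout this appendix, $K$ and the constants in $O(\cdot)$ depend only on $\epsilon$ and $\gamma$, and may change from line to line.

To deduce Theorem 1, fix $x$. Let $P_t=W_t(\cdot|x)$, with support $\mathcal S_t$, and let $Q_t$ be the capacity-achieving output law of $W_t$. Put $\bar Q_t=Q_t(\cdot|\mathcal S_t)$. Since $Q_t(\mathcal S_t)\ge e^{-B}$, the lemma applies to $(P_t,\bar Q_t)$ with parameters $2B$ and $\gamma/2$. On $\mathcal S_t$ we have
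$$e^{D(P_t\|\bar Q_t)}\bar Q_t=e^{D(P_t\|Q_t)}Q_t\le e^{C(W_t)}Q_t,$$
and also $v_t\le V(W_t)$. Thus $\Pr[Y^n=y^n|x]\le e^{\Gamma}Q^n(y^n)$, where $\Gamma$ is the right side of (4). Maximizing over $x$ and summing over $y^n$ proves (4) for $\alpha=\infty$, hence for all α. If there are no zero entries, then $\bar Q_t=Q_t$, and the two sides of the lemma together bound $\mathcal E$.

We prove the lemma in four steps.

### Step 1: A stationary density

Let $\rho_0$ be the probability density proportional to $\mathrm{Ai}(z)^2\mathbf 1\{z>-a\}$. Its derivative is Lipschitz, and for $z>-a$,
$$\frac{\rho_0''}2-\frac{(\rho_0')^2}{4\rho_0}=z\rho_0.$$
Let $\kappa$ be the density proportional to $\exp(-1/(u(\gamma-u)))$ on $(0,\gamma)$. Let $U_I$ denote the uniform density on an interval $I$. Define
$$\mu=\kappa*U_{[0,\gamma]},\qquad\rho=\rho_0*\mu,\qquad\phi=\tfrac12\log\rho.$$
The density $\rho$ is smooth, is positive exactly on $(-a,\infty)$, and satisfies $\rho(z)\le Ke^{-z}$.

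By Cauchy–Schwarz, $(\rho')^2/\rho\le((\rho_0')^2/\rho_0)*\mu$, where the inner quotient is taken to be $0$ on $(-\infty,-a]$. Since $\mu$ is supported on $[0,2\gamma]$, it follows that
$$\phi''+(\phi')^2=\frac{\rho''}{2\rho}-\frac{(\rho')^2}{4\rho^2}\ge z-2\gamma\qquad(z>-a).\tag{5}$$

Each derivative of $\kappa$ is $\kappa$ times a rational function with poles only at $0$ and $\gamma$. Hence $|\kappa^{(j)}|\le K\kappa^{0.999}$ for $j\le3$. By Jensen's inequality, every convolution $\sigma$ of $\kappa$ with a probability measure satisfies
$$\sigma\le K,\qquad|\sigma^{(j)}|\le K\sigma^{0.999}\quad(j\le3).\tag{6}$$
In particular, $\sigma^{0.001}$ is $K$-Lipschitz.

### Step 2: A walk with exact marginals

Put $\xi_t(y)=\log(P_t(y)/Q_t(y))-D_t$ and
$$\omega_t=\Big((2\epsilon/\gamma)^3+t^{0.9}+\frac32\sum_{r\le t}v_r\Big)^{1/3}.$$
We generate provisional outputs $\tilde Y_t$ and private states $\zeta_t$, starting from $\zeta_0\sim\rho$.

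The law $P_t$ lies in the polytope of laws under which $\xi_t$ has mean zero. Write it as a mixture of extreme points, and draw a component $R$ independently of the past. An extreme point has one or two atoms. If $R$ is a point mass, output its atom, keep the state, and set $k_t=1$ and $\tilde\omega=\omega_t$.

Otherwise $R$ has two atoms $y_\pm$, and for some $0<p<1$ and $0<d\le2\epsilon$,
$$\xi_t(y_+)=pd,\quad\xi_t(y_-)=-(1-p)d,\quad R(y_+)=1-p,\quad R(y_-)=p.$$
Round $\gamma\omega_t/d\ge1$ to a neighboring integer $m$, at random and without bias. Put $h=\gamma/m$ and $\tilde\omega=d/h$. Then
$$\mathbb E[\tilde\omega\mid R]=\omega_t,\qquad|\tilde\omega-\omega_t|\le K,\qquad\tilde\omega\ge\omega_t/2,\qquad h\le K/\omega_t.\tag{7}$$

Let $\sigma$ be the convolution of $\rho_0*\kappa$ with the uniform law on $\{0,h,\dots,(m-1)h\}$, so that $\rho=\sigma*U_{[0,h]}$. Put
$$\rho_+=\sigma*U_{[ph,h]},\qquad\rho_-=\sigma*U_{[0,ph]}.$$
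Then $(1-p)\rho_++p\rho_-=\rho$. Given $\zeta_{t-1}=z$, output $\tilde Y_t=y_\pm$ with probability $R(y_\pm)\rho_\pm(z)/\rho(z)$. For the sign that occurred, set
$$k_t=\rho_\pm(z)/\rho(z),\qquad\zeta_t=z-\xi_t(\tilde Y_t)/\tilde\omega.$$

Suppose $\zeta_{t-1}\sim\rho$. Given $(R,m)$, the output has law $R$, because $\rho_\pm$ integrate to one. The state moves by $-ph$ or by $(1-p)h$, so its new density is
$$\sigma*\big((1-p)U_{[0,(1-p)h]}+pU_{[(1-p)h,h]}\big)=\rho.$$
By induction, $\zeta_t\sim\rho$ and $\tilde Y_t\sim P_t$ for all $t$.

Define $\ell_n=\sum_{t\le n}\big(D_t+\xi_t(\tilde Y_t)+\log k_t\big)$. Compare our process with the one that draws $\tilde Y_t$ from $R$ regardless of the state. In that process the outputs are independent with laws $P_t$, and ours has density $\prod_tk_t$ with respect to it. Consequently, for every real $b$,
$$\Pr[\tilde Y^n=y^n,\ \ell_n\le b]\le e^bQ^n(y^n).\tag{8}$$

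### Step 3: A tail bound

We claim that, for a suitable $K_0=K_0(\epsilon,\gamma)$,
$$\Pr[\ell_n>b_n]\le Kn^{-4},\qquad b_n=\sum_{t\le n}D_t+(a+2\gamma)\omega_n+K_0n^{0.3}\log(2n).\tag{9}$$
We may assume that $n$ is large. Put $\mathcal G=\{z:\rho(z)\ge n^{-10}\}$, $\Lambda=n^{0.01}$ and $t_0=\lceil n^{0.3}\rceil$. On $\mathcal G$ we have $|z|\le K\log n$. Also $\Pr[\zeta_t\notin\mathcal G]\le n^{-5}\int\sqrt\rho$. So $\zeta_0,\dots,\zeta_n$ all lie in $\mathcal G$ except with probability $Kn^{-4}$.

Consider the potential
$$\Psi_t=\ell_t-\sum_{r\le t}D_r+\omega_t\zeta_t-\phi(\zeta_t).$$
With $z=\zeta_{t-1}$ and $\eta=\xi_t(\tilde Y_t)/\tilde\omega$, its increment is
$$\Psi_t-\Psi_{t-1}=(\tilde\omega-\omega_t)\eta+(\omega_t-\omega_{t-1})z+\log k_t-\big(\phi(z-\eta)-\phi(z)\big).\tag{10}$$

Let $t_0<t\le n$ and $z\in\mathcal G$. Since $\omega_t\ge t^{0.3}\ge n^{0.09}$, we have $h\Lambda\le Kn^{-0.08}$. The value $\rho(z)$ is an average of $\sigma$ over $[z-h,z]$, and $\rho(z)^{0.001}\ge1/\Lambda$. The Lipschitz property from Step 1 therefore shows that $\sigma$ and $\rho$ are within a factor $2$ of $\rho(z)$ on $[z-h,z+h]$. On that interval, (6) gives $|\sigma''|\le K\Lambda\rho(z)$ and $|\phi^{(j)}|\le K\Lambda^j$ for $1\le j\le3$.

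For either sign, the mean of the uniform density defining $\rho_\pm$ is $h/2+\eta/2$. Taylor's theorem thus gives $\rho_\pm(z)=\rho(z)-\frac\eta2\rho'(z)+O(h^2\Lambda\rho(z))$, that is,
$$k_t=1-\eta\phi'(z)+O(\Lambda\omega_t^{-2}).$$
This also holds when $R$ is a point mass.

Given the past and $(R,m)$, expectations have the form $\mathbb E_R[k_t\,\cdot\,]$, where $\mathbb E_Rk_t=1$ and $\mathbb E_R\eta=0$. Put $\tau^2=\mathbb E_R\eta^2$. Up to errors $O(\Lambda^3\omega_t^{-3})$,
$$\begin{aligned}\mathbb E_R[k_t\eta]&=-\tau^2\phi',\\ \mathbb E_R[k_t\log k_t]&=\tfrac12\tau^2(\phi')^2,\\ \mathbb E_R[k_t(\phi(z-\eta)-\phi(z))]&=\tau^2\big((\phi')^2+\tfrac12\phi''\big),\end{aligned}$$
with derivatives evaluated at $z$.

By (7), $\tau^2=\omega_t^{-2}\mathbb E_R\xi_t^2+O(\omega_t^{-3})$. Averaging over $m$ cancels the first term of (10), up to the same error. Averaging over $R$ turns $\mathbb E_R\xi_t^2$ into $v_t$. Using (5), we get
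$$\mathbb E[\Psi_t-\Psi_{t-1}\mid\text{past}]\le(\omega_t-\omega_{t-1})z-\frac{v_t}{2\omega_t^2}(z-2\gamma)+K\Lambda^3\omega_t^{-3}.$$

The choice of $\omega_t$ makes the terms in $z$ nearly cancel. Indeed, by concavity and Taylor expansion of the cube root,
$$0\le\omega_t-\omega_{t-1}-\frac{v_t}{2\omega_t^2}\le K\big(t^{-0.1}\omega_t^{-2}+\omega_t^{-5}\big)\le Kt^{-0.7}.$$
The conditional mean of (10) is therefore at most
$$2\gamma(\omega_t-\omega_{t-1})+Kt^{-0.7}\log n+Kn^{0.03}t^{-0.9}.$$
These bounds are nonnegative and sum to at most $2\gamma\omega_n+Kn^{0.3}\log n$.

For $z\in\mathcal G$, the absolute value of (10) is at most $K\Lambda/\omega_t$. The squares of these bounds sum to at most $Kn^{0.42}$. Apply Azuma's inequality to the increments multiplied by $\mathbf 1\{\zeta_{t-1}\in\mathcal G\}$, for $t_0<t\le n$. Their sum exceeds the sum of their conditional means by $n^{0.3}$ with probability at most $\exp(-n^{0.18}/K)$.

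When all states lie in $\mathcal G$, (6) gives $k_t\le Kn^{10}$ for all $t\le n$, and so $\Psi_{t_0}\le Kn^{0.3}\log n$. Hence $\Psi_n\le2\gamma\omega_n+Kn^{0.3}\log n$ except with probability $Kn^{-4}$. Since $\zeta_n>-a$ and $\phi\le K$, this proves (9).

### Step 4: Removing the exceptional event

Draw an independent positive integer $T$ with $\Pr[T\ge t]=t^{-3}$. Call a time $t\in[2^j,2^{j+1})$ *open* if $t>T$ and $\ell_r\le b_r$ for all $r\in[2^j,t]$. Put $Y_t'=\tilde Y_t$ at open times. At other times, draw $Y'_t$ afresh from $Q_t$.

Given $T$, the set $A$ of open times up to $n$ is determined by one cut point in each dyadic block. It therefore takes at most $(n+1)^{1+\log_2n}$ values. For a nonempty value $A$ with largest element $r$, we have $\ell_r\le b_r\le b_n$. Apply (8) at time $r$ and sum over the provisional outputs outside $A$. This gives
$$\Pr[\text{the open set is }A,\ Y'^n=y^n\mid T]\le e^{b_n}Q^n(y^n),$$
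which also holds for empty $A$. If $T\ge n$, no time up to $n$ is open. Therefore
$$n^{-3}\le\frac{\Pr[Y'^n=y^n]}{Q^n(y^n)}\le e^{b_n+K\log^2(2n)}.\tag{11}$$

It remains to restore the marginals. By (9), time $t$ fails to be open with probability at most $Kt^{-3}$. Since $Q_t\le e^\epsilon P_t$, the law $P_t'$ of $Y_t'$ satisfies $P'_t\le(1+K_1t^{-3})P_t$ for a constant $K_1\ge1$. Put
$$\theta_t=\min\{1,2K_1t^{-3}\},\qquad P''_t=\frac{P_t-(1-\theta_t)P_t'}{\theta_t}.$$
Then $P''_t$ is a probability law with $P_t/2\le P_t''\le t^3P_t$, and it is determined by $(P_r,Q_r)_{r\le t}$.

Draw an independent $u$, uniform on $[0,1]$. Let $\mathcal J$ be the set of times $t$ for which the interval $(u+\sum_{r<t}\theta_r,\ u+\sum_{r\le t}\theta_r]$ contains an integer. Then $\Pr[t\in\mathcal J]=\theta_t$, and always $|\mathcal J|\le1+\sum_t\theta_t\le K$.

Release a fresh sample $Y_t\sim P_t''$ if $t\in\mathcal J$, and release $Y_t=Y_t'$ otherwise. The law of $Y_t$ is exactly $P_t$. Given $\mathcal J$, the coordinates outside $\mathcal J$ satisfy the bounds in (11), by marginalization. Each of the at most $K$ remaining coordinates multiplies the ratio by a factor in $[e^{-\epsilon}/2,\,e^\epsilon n^3]$. Average over $\mathcal J$, and use $\omega_n\le(\frac32\sum_{t\le n}v_t)^{1/3}+Kn^{0.3}$. This proves Lemma 1. ∎

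## Appendix B: Proof of Theorem 3

By monotonicity in α, we may assume $\alpha<\infty$. Let $s=1-1/\alpha$, and let $\mathsf P$ be the joint law of the records and releases. Define
$$j_n=\log\frac{\mathsf P(X^n|Y^n)}{\mathsf P(X^n)}-nC,\qquad e_n=\mathbb Ej_n,\qquad\xi_t=\log\frac{W(Y_t|X_t)}{Q(Y_t)}-C,$$
with $j_0=0$, and put $S_{m,n}=\sum_{m<t\le n}\xi_t$. The marginal condition gives $\mathbb E\xi_t=0$. We use two facts.

*Leakage bounds the upper tail of $j_n$.* Conditional Jensen and (1) give
$$\mathbb Ee^{s(j_n+nC)}\le\mathbb E\Big[\mathbb E\big[e^{(\alpha-1)(j_n+nC)}\,\big|\,Y^n\big]^{1/\alpha}\Big]\le e^{sL(n)}.$$
Hence $L(n)\le nC+f$ implies
$$e_n\le f,\qquad\mathbb E(j_n-f)_+\le1/s.\tag{12}$$

*The increments of $e_n$ measure dependence.* For $m\le n$, let
$$\mathsf R_{m,n}(x^n,y^n)=\mathsf P(y^n)\,\mathsf P(x^m|y^m)\prod_{m<t\le n}\frac{P^*(x_t)W(y_t|x_t)}{Q(y_t)}.$$
Under this law, the last $n-m$ records are independent given $(X^m,Y^n)$. The log-likelihood ratio of $\mathsf P$ against $\mathsf R_{m,n}$ is $\Delta_{m,n}=j_n-j_m-S_{m,n}$. Therefore
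$$e_n-e_m=D(\mathsf P\|\mathsf R_{m,n})\ge0,\qquad\mathbb E(\Delta_{m,n})_-\le\mathbb Ee^{-\Delta_{m,n}}\le1.\tag{13}$$
In particular, $L(n)\ge nC+e_n\ge nC$.

### Proof of (a)

Constants here depend only on $W$, $P^*$ and α. Let $f=1+\max_{t\le n}(L(t)-tC)\ge1$. By (12) and (13), we have $\mathbb E|j_t|\le Kf$ and $\mathbb E|\Delta_{m,t}|\le f+2$ for $m\le t\le n$. So $\mathbb E|S_{m,t}|\le K_2f$ for a constant $K_2$.

Take $y_0$ from Definition 2 and put $q=Q(y_0)$. In a window $(m,m+\lambda]\subseteq(0,n]$, let $N$ count the outputs equal to $y_0$. Since $N\le\lambda$ and $\mathbb EN=q\lambda$, we have $\mathsf P(N\ge q\lambda/2)\ge q/2$. By Markov's inequality, the event
$$E=\{N\ge q\lambda/2,\ |S_{m,m+\lambda}|\le4K_2f/q\}$$
has $\mathsf P(E)\ge q/4$.

Under $\mathsf R_{m,m+\lambda}$, condition on all outputs and on all records outside these $N$ positions. The remaining $N$ terms $\xi_t$ are i.i.d. with a fixed bounded law, which is nondegenerate by nonsingularity. The Berry–Esseen theorem gives $\mathsf R_{m,m+\lambda}(E)\le Kf/\sqrt\lambda$.

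Choose $\lambda=\lceil K_3f^2\rceil$, with $K_3$ large enough that this is at most $q/8$. By (13) and Pinsker's inequality, $e_{m+\lambda}-e_m\ge q^2/32$. Summing over disjoint windows gives $f\ge e_n\ge\lfloor n/\lambda\rfloor q^2/32$. Hence $n\le\lambda(1+32f/q^2)\le Kf^3$, as required. ∎

### Proof of (b)

Both $P^*$ and $Q$ are uniform. By symmetry, the law of $\xi_t$ given $X_t=x$ does not depend on $x$, and its law given $Y_t=y$ does not depend on $y$. Both therefore equal its unconditional law, which has mean $0$ and variance $V$. Let $\xi$ have this law. Under $\mathsf R_{m,n}$, the variables $\xi_{m+1},\dots,\xi_n$ are i.i.d. copies of $\xi$, independent of $j_m$.

The case $V=0$ follows from $L(n)\ge nC$. Otherwise put $w=(3V/2)^{1/3}$ and suppose the claim fails. Then there are $b<a$ and $0<c<bw$ such that $L(t)\le tC+ct^{1/3}$ for all large $t$.

*A test function.* Choose $b'\in(b,a)$. For $z\ge0$ put $\psi(z)=\mathrm{Ai}(z-b')+\delta$, with $\delta>0$. Then
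$$-\frac{\psi''(z)}{\psi(z)}=(b'-z)\,\frac{\mathrm{Ai}(z-b')}{\mathrm{Ai}(z-b')+\delta}.$$
For $z\ge b'$ this is at least $b'-z$. On $[0,b']$ the Airy factor is bounded away from zero, so the expression is at least $b-z$ once $\delta$ is small.

Extend $\psi$ to a smooth positive function on $\mathbb R$ that is constant for $z\le-1$. Then $\psi$ lies between two positive constants and has three bounded derivatives. So $\psi''/\psi$ is Lipschitz, and
$$-\psi''(z)/\psi(z)\ge b-z-Kz_-\qquad(z\in\mathbb R).\tag{14}$$
From here on, $K$ may depend on $W$, α, $c$ and $\psi$, but not on the parameters $m$ and $\theta$ below.

*A change of measure.* Fix $\theta\in(0,1)$. For large $m$, put $n=\lfloor(1+\theta)m\rfloor$ and $\omega=wm^{1/3}$, and let
$$G_t=\big(cm^{1/3}-j_m-S_{m,t}\big)/\omega\qquad(m\le t\le n).$$
Taylor's theorem gives, uniformly in $z$,
$$H(z):=-\log\frac{\mathbb E\,\psi(z-\xi/\omega)}{\psi(z)}=-\frac{V}{2\omega^2}\frac{\psi''(z)}{\psi(z)}+O(\omega^{-3}).$$
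Let $F=\log(\psi(G_n)/\psi(G_m))+\sum_{t=m}^{n-1}H(G_t)$. By successive conditioning, $e^F$ has mean one under $\mathsf R_{m,n}$. Jensen's inequality then gives $\mathbb E_{\mathsf P}F\le D(\mathsf P\|\mathsf R_{m,n})$. Combine this with (13), (14) and the identity $V/(2\omega^2)=\omega/(3m)$. We obtain
$$e_n-e_m\ge\frac1{3m}\sum_{t=m}^{n-1}\big(b\omega-\omega\,\mathbb EG_t-K\omega\,\mathbb E(G_t)_-\big)-K,\tag{15}$$
with expectations under $\mathsf P$.

The marginal condition gives $\omega\,\mathbb EG_t=cm^{1/3}-e_m$. Moreover,
$$-\omega G_t=(j_t-ct^{1/3})+c(t^{1/3}-m^{1/3})-\Delta_{m,t}.$$
So (12) and (13) give $\omega\,\mathbb E(G_t)_-\le c\theta m^{1/3}+1/s+1$.

*The contradiction.* Put $u_t=e_t/t^{1/3}\ge0$ and $r=(n-m)/(3m)$. Then $n^{1/3}\le(1+r)m^{1/3}$. Dividing (15) by $m^{1/3}$ yields
$$(1+r)(u_n-u_m)\ge r\,(bw-c-K\theta)-Km^{-1/3}.$$
Choose $\theta$ so small that $bw-c-K\theta>0$. Since $r\to\theta/3$, the difference $u_{\lfloor(1+\theta)m\rfloor}-u_m$ exceeds a fixed positive number for all large $m$. Iterating shows that $u_t$ is unbounded. But (12) gives $u_t\le c$ for all large $t$, a contradiction. ∎

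## References

[1] J. Liao, L. Sankar, O. Kosut, and F. P. Calmon, "Robustness of maximal α-leakage to side information," arXiv:1901.07105, 2019.

[2] J. Liao, O. Kosut, L. Sankar, and F. P. Calmon, "Tunable measures for information leakage and applications to privacy-utility tradeoffs," *IEEE Trans. Inf. Theory*, 2019.

[3] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, 2020.

[4] A. R. Esposito, M. Gastpar, and I. Issa, "Generalization error bounds via Rényi-, $f$-divergences and maximal leakage," *IEEE Trans. Inf. Theory*, 2021.

[5] A. Gilani, G. R. Kurri, O. Kosut, and L. Sankar, "Unifying privacy measures via maximal $(\alpha,\beta)$-leakage," arXiv:2304.07456, 2023.

[6] C. Dwork, G. N. Rothblum, and S. Vadhan, "Boosting and differential privacy," in *Proc. FOCS*, 2010.

[7] P. Kairouz, S. Oh, and P. Viswanath, "The composition theorem for differential privacy," *IEEE Trans. Inf. Theory*, 2017.

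[8] F. Koufogiannis, S. Han, and G. J. Pappas, "Gradual release of sensitive data under differential privacy," *J. Privacy and Confidentiality*, 2016.

[9] B. Jiang, M. Li, and R. Tandon, "Online context-aware data release with sequence information privacy," arXiv:2307.14388, 2023.

[10] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, 2018.

[11] M. Bun, J. Nelson, and U. Stemmer, "Heavy hitters and the structure of local privacy," in *Proc. PODS*, 2018.

[12] O. Ohrimenko, A. Wirth, and H. Wu, "Randomize the future: Asymptotically optimal locally private frequency estimation protocol for longitudinal data," in *Proc. PODS*, 2022.

[13] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, 1949.

[14] Y. P. Liu, A. Sah, and M. Sawhney, "A Gaussian fixed point random walk," in *Proc. ITCS*, 2022.

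[15] P. L. Ferrari and H. Spohn, "Constrained Brownian motion: Fluctuations away from circular and parabolic barriers," *Ann. Probab.*, 2005.

[16] B. Jaffuel, "The critical barrier for the survival of branching random walk with absorption," *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

[17] Y. Polyanskiy, *Channel Coding: Non-Asymptotic Fundamental Limits*, Ph.D. thesis, Princeton University, 2010.

[18] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968, Sec. 4.5.

[19] *NIST Digital Library of Mathematical Functions*, Ch. 9.
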